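\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\theenumi)}

\newcommand{\bN}{\mathbb N}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\Bx}{\boldsymbol x}
\newcommand{\Bz}{\boldsymbol z}
\newcommand{\Bc}{\boldsymbol c}
\newcommand{\Bg}{\boldsymbol g}
\newcommand{\Bp}{\boldsymbol p}
\newcommand{\Bt}{\boldsymbol t}
\newcommand{\Bv}{\boldsymbol v}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
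\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\Large\bfseries Lipschitz memorization capacity of deep ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large a ReLU network must be to memorize $N$ labeled points in $\bR^d$ with a Lipschitz constant at most $\kappa$ times the smallest one that the data allow. The labels are arbitrary real numbers and the inputs may be arbitrarily close. For every $\kappa\gtrsim\log^3N$, we construct networks with adjustable width $W$ and depth $L$ satisfying $W^2L=\tO(N+Nd/\kappa^2)$. In particular, $\tO(\sqrt{Nd})$ neurons achieve a nearly optimal Lipschitz constant on every dataset. We also prove a worst-case law of robustness for networks of any depth with unbounded weights. For $d\le\sqrt N$, the two results show that the optimal value of $W^2L^2$ is $N+Nd/\kappa^2$, up to logarithmic factors. In fixed dimension we reach every $\kappa>1$ without logarithmic loss. The optimal order is then $W^2L\asymp N$, and $W^2L^2\log W=\cO(N(\log(\delta^{-1})+\log C))$ suffices for $\delta$-separated data with $C$ labels.
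\end{abstract}

\section{Introduction}

The memorization problem asks how large a neural network must be to fit every dataset $\{(\Bx_i,y_i)\}_{i=1}^N\subseteq\bR^d\times\bR$ with distinct inputs. For ReLU networks of width $W$ and depth $L$, the answer for real labels is $W^2L\asymp N$ \cite{DDFHP,Yang,YY}, so $\cO(\sqrt N)$ neurons suffice. Fewer parameters are needed when the inputs are $\delta$-separated points of the unit ball and the labels lie in $\{1,\dots,C\}$ \cite{Vardi}. In this setting and for fixed $d$, Yang and Yang \cite{YY} obtained the trade-off
\begin{equation}\label{eq:YY}
W^2L^2\log W\lesssim N\bigl(\log(\delta^{-1})+\log C\bigr).
\end{equation}
These results control the network only at the samples. The constructions begin by projecting the data onto a line, and a very small change of the input can change the output completely. It is therefore natural to ask whether networks of this size can fit data in a stable way.

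We measure stability by the Lipschitz constant $\Lip(F)$ on $\bR^d$. Every function that fits the data has Lipschitz constant at least
\[
\Lambda:=\max_{i\ne j}\frac{|y_i-y_j|}{\|\Bx_i-\Bx_j\|},
\]
and McShane's extension $\min_i\{y_i+\Lambda\|\Bx-\Bx_i\|\}$ attains this value \cite{McShane}. We say that $F$ \emph{memorizes the data with ratio} $\kappa$ if $F(\Bx_i)=y_i$ for all $i$ and $\Lip(F)\le\kappa\Lambda$.

In high dimension, stability is known to have a price. The law of robustness of Bubeck and Sellke \cite{BS} concerns smoothly parameterized models with $P$ polynomially bounded parameters. If such a model fits noisy isoperimetric data, its Lipschitz constant is at least of order $\sqrt{Nd/P}$, up to logarithmic factors. The law was first conjectured for networks with one hidden layer \cite{BLN}, and Shmalo \cite{Shmalo} recently treated such networks with arbitrary weights. On the constructive side, a sum of $N$ bumps attains the law on random data \cite{BS}. Like a term-by-term implementation of McShane's formula, it needs at least one neuron per sample. See also \cite{HGK} for a ReLU realization of a Lipschitz regression formula. For the related problem of classifying correctly on balls whose radius is $1/\kappa$ times the class distance, Kim, Moon and Yun \cite{KMY} use $\tO(Nd^2/\kappa^4)$ parameters when $\kappa\lesssim\sqrt d$. To our knowledge, the width and depth needed for a given ratio on arbitrary data have not been determined in any dimension $d\ge2$.

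In this work, we prove upper and lower bounds for this problem. Theorem~\ref{thm:main} shows that, once $W$, $L$ and $W^2L/N$ exceed a polylogarithmic function of $N$, every dataset is memorized with ratio
\begin{equation}\label{eq:upper}
\kappa=\tO\left(1+\sqrt{\frac dW}+\sqrt{\frac{Nd}{W^2L}}\right).
\end{equation}
No factor depends on the separation of the inputs or on the labels. Conversely, for $d<N$ and $d\le WL$, Theorem~\ref{thm:lower} and a rank argument show that some dataset requires
\begin{equation}\label{eq:lower}
\kappa\gtrsim1+\sqrt{\frac dW}+\sqrt{\frac{Nd}{W^2L^2\log N}},
\end{equation}
however large the weights are. At polylogarithmic depth, the two bounds agree up to logarithmic factors. They imply that the least value of $W^2L^2$ that guarantees a ratio $\kappa\gtrsim\log^3N$ is $\widetilde\Theta(N+Nd/\kappa^2)$ when $d\le\sqrt N$. In fixed dimension, stability costs only a constant factor. Theorem~\ref{thm:fixed} attains the ratio $1+\eps$ both at the optimal size $W^2L\asymp N$ for arbitrary data and at the size \eqref{eq:YY} for separated data.

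The upper bound rests on dividing the samples into $N/s$ groups of size $s$. About $ds$ random features are shared by all groups, and a few neurons per group turn them into a Lipschitz substitute for the distance to that group. Balancing $ds$ against $N/s$ gives $\sqrt{Nd}$ neurons. The lower bound counts gradients instead of labels. It uses the fact that no new joint activation patterns can occur near a generic configuration of inputs.

Section~\ref{sec:main} contains the constructions, Section~\ref{sec:opt} the lower bounds, and Section~\ref{sec:con} some open questions. We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\log$ for the natural logarithm. Both $A\lesssim B$ and $A=\cO(B)$ mean $A\le cB$, with an absolute constant $c$ unless stated otherwise, and $A\asymp B$ means $A\lesssim B\lesssim A$. A hypothesis $A\gtrsim B$ is understood with a sufficiently large constant. A tilde hides a fixed power of $\log N$.

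\section{Main results}\label{sec:main}

Let $\sigma(t)=\max\{t,0\}$. We denote by $\NN(W,L)$ the class of maps $\mathcal A_L\circ\sigma\circ\mathcal A_{L-1}\circ\cdots\circ\sigma\circ\mathcal A_0$, where the $\mathcal A_\ell$ are affine, $\sigma$ acts on each coordinate, and each of the $L$ hidden layers has at most $W$ neurons. Our first result holds in every dimension, with absolute constants.

\begin{theorem}\label{thm:main}
Let $N\ge3$, $d,k,W,L\in\bN$ and $\rho\in[1/\log N,1]$ satisfy
\[
W\ge k,\qquad W^2L\ge kN^{1+\rho}.
\]
Then every dataset of $N$ distinct points in $\bR^d$ with real labels is memorized by a network $F$ of width $\cO(W\log^5N)$ and depth $\cO(L\log N)$ such that
\[
\Lip(F)\lesssim\rho^{-3}\max\bigl\{1,\sqrt{d/k}\bigr\}\,\Lambda .
\]
\end{theorem}

Projecting onto the affine span of the inputs, we may assume $d\le N$. Two choices of $\rho$ are of particular interest.

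\noindent\textbf{Case 1: $\rho=1/\log N$.} Here $N^\rho=e$. A given ratio $\kappa\gtrsim\log^3N$ is reached with $k\asymp1+d\log^6N/\kappa^2$. We may take any $W$ between $k$ and $\lceil\sqrt{ekN}\rceil$, together with $L=\lceil ekN/W^2\rceil$. This gives
\begin{equation}\label{eq:size}
W^2L=\tO(N+Nd/\kappa^2).
\end{equation}
Choosing instead the largest admissible $k$ for a given architecture yields \eqref{eq:upper}.

\noindent\textbf{Case 2: $\rho$ fixed.} With $k=d$ and $L=1$, we obtain width $\tO(\sqrt{dN^{1+\rho}})$, depth $\cO(\log N)$, and a ratio that is bounded independently of both $N$ and $d$.

In fixed dimension, the logarithms disappear and the ratio can be taken close to one.

\begin{theorem}\label{thm:fixed}
For $d\in\bN$ and $\eps\in(0,1]$ there is a constant $c=c(d,\eps)$ with the following property. Let $W,L\ge c$. A dataset of $N$ distinct points in $\bR^d$ is memorized with ratio $1+\eps$ by a network in $\NN(W,L)$ in each of the following cases:
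\begin{enumerate}
\item $W^2L\ge cN$;
\item the inputs lie in the unit ball and are $\delta$-separated with $\delta\le1$, the labels lie in $[C]$ with $C\ge2$, and $W^2L^2\log W\ge cN(\log(\delta^{-1})+\log C)$.
\end{enumerate}
\end{theorem}

\subsection{Constructive proof of Theorem~\ref{thm:main}}

We freely compose networks, run them in parallel, and carry a value through a layer by $t=\sigma(t)-\sigma(-t)$. The maximum of $n$ numbers takes width $\cO(n)$ and depth $\cO(\log n)$, and the median of boundedly many numbers takes bounded size. Maxima, minima and medians of $K$-Lipschitz functions are $K$-Lipschitz. We also need three known constructions. The first two follow from \cite[Lemmas 4.2 and 4.3]{Yang}, and the third is the folding construction of \cite{Telgarsky}.

\begin{lemma}\label{lem:known}
Let $W\ge2$ and $L,m,n\in\bN$.
\begin{enumerate}
\item A bounded continuous piecewise linear function on $\bR$ with at most $W^2L$ breakpoints belongs to $\NN(\cO(W),\cO(L))$.
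\item If $m\le n$, a network of width $\cO(W)$ and depth $\lceil m/\log_2W\rceil$ maps each binary fraction $0.b_1\cdots b_n$ to the integer $b_1\cdots b_m$ and the fraction $0.b_{m+1}\cdots b_n$.
\item A network of width $\cO(1)$ and depth $\cO(m)$ computes $\dist(t,2\bZ)$ for $|t|\le2^m$.
\end{enumerate}
\end{lemma}

The next lemma lets a network look up parameters according to the position of its input. It represents the target function exactly on all of $\bR^d$, so the steep ramps used in the lookup do not affect the Lipschitz constant. A \emph{dyadic cube} in $\bR^r$ is a set $2^l(\boldsymbol a+[0,1)^r)$ with $l\in\bZ$ and $\boldsymbol a\in\bZ^r$. Given a finite family $\cQ$ of dyadic cubes, let $Q(\Bz)$ be the smallest member containing $\Bz$, and put $Q(\Bz)=\bR^r$ if there is none.

\begin{lemma}\label{lem:route}
Let $\cQ$ consist of $n$ dyadic cubes in $\bR^r$, and let $\theta_Q\in\bR^p$ be given for each $Q\in\cQ\cup\{\bR^r\}$. Let $W\ge\max\{2,d,p\}$, and let $\Phi:\bR^d\to\bR^r$ and $\Psi:\bR^{d+p}\to\bR$ belong to $\NN(W,L)$. Suppose that $F:\bR^d\to\bR$ satisfies, for some $\eta>0$,
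\begin{equation}\label{eq:route}
F(\Bx)=\Psi(\Bx,\theta_{Q(\Bz)})\quad\text{whenever }\|\Bz-\Phi(\Bx)\|_\infty\le\eta .
\end{equation}
\begin{enumerate}
\item If $np\le W^2L$, then $F\in\NN(\cO(W),\cO(L))$, with constants depending only on $r$.
\item Let $B\in\bN$ with $n\le2^B$. Suppose that the corner coordinates of the cubes and the entries of the $\theta_Q$ are multiples of $2^{-B}$ of absolute value at most $2^B$. If $nB\le W^2L^2\log_2W$, then the same conclusion holds with constants depending only on $r$ and $p$.
\end{enumerate}
\end{lemma}

The proof is given in Section~\ref{sec:route}. Throughout the three steps below we assume that
\begin{equation}\label{eq:standing}
d\le N,\qquad W\ge d,\qquad W^2L\ge dN^{1+\rho},\qquad 1/\log N\le\rho\le1,
\end{equation}
and that $N$ exceeds a large absolute constant. The general case is reduced to this one at the end.

\medskip
\textbf{Step 1: Shared features.} The following lemma separates each of many groups from the samples far away from it. Only the linear readout depends on the group. We prove it in Section~\ref{sec:features}.

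\begin{lemma}\label{lem:features}
Let $Z\subseteq\bR^d$ consist of at most $6N$ points of norm at most $N^{21}$. Let $s\in[N]$, and let $Z_1,\dots,Z_G$ be a partition of $Z$ into sets of at most $s$ points. There are a vector-valued network $\varphi\in\NN(\cO(ds^{1+\rho}\log^3N),\cO(\log N))$, a function $\Theta:\bR\to[0,1]$ in $\NN(\cO(\log N),1)$ and linear functionals $\ell_g$ such that the functions $f_g=\Theta\circ\ell_g\circ\varphi$, $g\in[G]$, satisfy:
\begin{enumerate}
\item $f_g=0$ on $Z_g$;
\item $f_g(\Bz)=1$ for all $\Bz\in Z$ with $\dist(\Bz,Z_g)\ge1$;
\item $\Lip(f_g)\le K:=7(200/\rho)^3$.
\end{enumerate}
\end{lemma}

\textbf{Step 2: Integer labels.} We next memorize integer labels of polynomial size by a network that is constant near each sample.

\begin{lemma}\label{lem:integer}
Let $Z\subseteq\bR^d$ consist of at most $6N$ points of norm at most $N^{20}$, and let $w:Z\to\{0,\dots,N^{20}\}$ be $5$-Lipschitz. There is $H\in\NN(\cO(W\log^4N),\cO(L\log N))$ with $\Lip(H)\lesssim\rho^{-3}$ such that $H(\Bx)=w(\Bz)$ whenever $\Bz\in Z$ and $\|\Bx-\Bz\|\le1/N$.
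\end{lemma}

\begin{proof}
Let $q$ be the smallest multiple of $162$ that exceeds $\sqrt N$.

\smallskip\noindent\textbf{(i) Few values.} Suppose first that $w$ is $1$-Lipschitz and takes at most $q$ values. In this part we allow the norms and labels to be as large as $N^{21}$. Put $s=\min\{N,\lfloor(W/d)^{1/(1+\rho)}\rfloor\}$. Partition $Z$ into $G\le6N/s+q$ sets $Z_g$ of at most $s$ points, on each of which $w$ has a constant value $w_g$. If $s<N$, then $4sN^\rho\ge(2s)^{1+\rho}\ge W/d$, so $N/s\le4WL$ by \eqref{eq:standing}. Since also $\sqrt N\le WL$, we have $G\lesssim WL$.

For each power of two $h\in[1,N^{21}]$, apply Lemma~\ref{lem:features} to $Z/h$ and rescale. This gives $(K/h)$-Lipschitz functions $f_{g,h}$ that vanish on $Z_g$ and equal one at the points of $Z$ at distance at least $h$ from $Z_g$. Define
\[
D_g=\max_h\,hf_{g,h},\qquad H=\max_{g\in[G]}\bigl\{w_g-\sigma(4D_g-1)\bigr\}.
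\]
Then $\Lip(D_g)\le K$ and $\Lip(H)\le4K$.

Let $\Bz\in Z$ and $\|\Bx-\Bz\|\le1/(4K)$. The group containing $\Bz$ has $4D_g(\Bx)\le1$, so its term equals $w(\Bz)$. A group with $w_g\le w(\Bz)$ contributes at most $w(\Bz)$. If $w_g>w(\Bz)$, let $h$ be the largest power of two with $h\le w_g-w(\Bz)$. Then $\dist(\Bz,Z_g)\ge h\ge1$, so $D_g(\Bz)\ge h$ and
\[
4D_g(\Bx)-1\ge4h-2\ge2h>w_g-w(\Bz).
\]
Hence $H(\Bx)=w(\Bz)$.

To implement $H$, we compute the features of all $\cO(\log N)$ scales once and carry them along. This takes width $\cO(W\log^4N)$, because $ds^{1+\rho}\le W$. We then process the groups in $\cO(L)$ batches of at most $W$ groups and keep a running maximum. Each batch takes width $\cO(W\log^2N)$ and depth $\cO(\log N)$.

\smallskip\noindent\textbf{(ii) The general case.} For $t=0,\dots,80$ let $\nu_t=t(q/81)(1+q+\dots+q^{39})$. Call $\Bz\in Z$ \emph{$t$-good} if the $40$ lowest base-$q$ digits of $w(\Bz)+\nu_t$ are all less than $q-q/162$. Each of these digits is congruent modulo $q$ to $a+tq/81$ or to $a+tq/81+1$, where $a$ is the corresponding digit of $w(\Bz)$. It can be too large only if $a+tq/81$ lies in a fixed set of $q/162+1\le q/81$ consecutive residues. This happens for at most one $t$. Thus every $\Bz$ is $t$-good for at least $41$ values of $t$.

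Fix $t$ and put $R_l=(w+\nu_t)\bmod q^l$, so that $R_0=0$ and $R_{41}=w+\nu_t$. For $l\in[40]$ we have $R_l\le(1-1/162)q^l$ at $t$-good points. Consider two such points. If their values of $w+\nu_t$ have the same quotient by $q^l$, then $R_l$ and $w$ have the same increment. Otherwise their labels differ by at least $q^l/162$. In both cases $|R_l(\Bz)-R_l(\Bz')|\le162|w(\Bz)-w(\Bz')|$.

Hence the functions $R_{l+1}-R_l$, $0\le l\le40$, are $1620$-Lipschitz on the $t$-good points. Each takes at most $q$ integer values, all in $[0,q^{40}]$. Apply (i) to each of them after dilating the points by $1620$, add the results and subtract $\nu_t$. We obtain an $\cO(K)$-Lipschitz network $H_t$ that equals $w(\Bz)$ within distance $1/(6480K)$ of every $t$-good $\Bz$. This radius exceeds $1/N$, because $K\lesssim\log^3N$. The median of $H_0,\dots,H_{80}$ has all the required properties.
\end{proof}

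\textbf{Step 3: Arbitrary data.} A general dataset may have about $N$ unrelated length scales. We split it into pieces of polynomial spread and total size $\cO(N)$, and fit all pieces with one network from Lemma~\ref{lem:integer}. Contracting small clusters, as we do in (i) below, is a standard device in the theory of metric embeddings; see, for example, \cite{Bartal}.

\begin{lemma}\label{lem:general}
Every dataset of $N$ points in $\bR^d$ with $\Lambda=1$ is memorized by a network $F\in\NN(\cO(W\log^4N),\cO(L\log N))$ with $\Lip(F)\lesssim\rho^{-3}$.
\end{lemma}

\begin{proof}
Let $X$ be the set of inputs and regard $y$ as a function on $X$. A uniformly random unit vector $\Bv$ satisfies $|\langle\Bv,\Bx\rangle|<t\|\Bx\|$ with probability at most $t\sqrt d$. By a union bound, we can choose $\Bv$ so that $u(\Bx)=\langle\Bv,\Bx\rangle$ satisfies
\begin{equation}\label{eq:proj}
\|\Bx-\Bx'\|\le N^3|u(\Bx)-u(\Bx')|,\qquad \Bx,\Bx'\in X.
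\end{equation}
Order the inputs so that $u(\Bx_1)<\dots<u(\Bx_N)$. Let $A\in[N^6,2N^6)$ be a power of two, and put $r_j=A^j$ for $j\in\bZ$.

\smallskip\noindent\textbf{(i) Decomposition of the labels.} Let $\cP_j$ be the partition of $X$ obtained by cutting the ordered sequence wherever $u$ increases by at least $r_j$. By \eqref{eq:proj}, the diameters of its classes sum to at most $N^4r_j$. Let $d_j$ be the shortest-path distance in the complete graph on $X$, where edges inside a class have length zero and all others have their Euclidean length. Some shortest path uses at most one edge inside each class, so
\[
\|\Bx-\Bx'\|-N^4r_j\le d_j(\Bx,\Bx')\le\|\Bx-\Bx'\|.
\]
Define, on $X$,
\[
y^j(\Bx)=\min_{\Bx'\in X}\{y(\Bx')+2d_j(\Bx,\Bx')\},\qquad w^j=r_j\bigl\lfloor(y^j-y^{j+1})/r_j\bigr\rfloor .
\]
The function $y^j$ is $2$-Lipschitz, constant on the classes of $\cP_j$, and nonincreasing in $j$. It satisfies $y-N^4r_j\le y^j\le y$. It equals $y$ for all small $j$ and is constant for all large $j$. Consequently $w^j$ is constant on the classes of $\cP_j$ and $0\le w^j\le N^4r_{j+1}$. It is $5$-Lipschitz, since distinct classes are at distance at least $r_j$.

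Up to a constant, the remainder $y-\sum_jw^j$ is the sum of the functions $y^j-y^{j+1}-w^j$, which take values in $[0,r_j)$. The $j$-th of them differs at $\Bx$ and $\Bx'$ only if $r_j\le|u(\Bx)-u(\Bx')|$. Summing a geometric series shows that the remainder is a $2$-Lipschitz function of $u$. By Lemma~\ref{lem:known}(1), its piecewise linear interpolant in $u$ is a $2$-Lipschitz network in $\NN(\cO(W),\cO(L))$. It remains to memorize $\sum_jw^j$.

A \emph{node of level $j$} is a pair $\alpha=(j,U)$ such that $U\in\cP_{j+2}$ contains $n_\alpha\ge2$ classes of $\cP_{j-1}$. We have
\[
\sum_\alpha n_\alpha\le2\sum_\alpha(n_\alpha-1)=2\sum_j\bigl(|\cP_{j-1}|-|\cP_{j+2}|\bigr)\le6N.
\]
If $U\in\cP_{j+2}$ and $(j,U)$ is not a node, then $w^j=0$ on $U$. Indeed, $U$ is then a class of $\cP_l$ for $l\in\{j,j+1\}$, and for $\Bx\in U$ and $\Bx'\notin U$,
\[
y(\Bx')+2d_l(\Bx,\Bx')\ge y(\Bx)+\|\Bx-\Bx'\|-2N^4r_{j+1}\ge y(\Bx).
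\]
Thus $y^j=y^{j+1}=\min_Uy$ on $U$.

\smallskip\noindent\textbf{(ii) Two coordinates that locate an input.} For $\Bx\in\bR^d$ put
\[
\Delta(\Bx)=\frac12\min_{i\in[N]}\bigl\{N^{-3}\|\Bx-\Bx_i\|_\infty+|u(\Bx)-u(\Bx_i)|\bigr\},\qquad \Phi(\Bx)=(u(\Bx),\Delta(\Bx)).
\]
Both coordinates of $\Phi$ are $1$-Lipschitz, and $\Delta=0$ on $X$. Conversely,
\begin{equation}\label{eq:inverse}
\|\Bx-\Bc\|\le5N^4\|\Phi(\Bx)-\Phi(\Bc)\|_\infty,\qquad \Bx\in\bR^d,\ \Bc\in X.
\end{equation}
To see this, write $t=\|\Phi(\Bx)-\Phi(\Bc)\|_\infty$. A minimizing index $i$ has $\|\Bx-\Bx_i\|\le2\sqrt dN^3t$ and $|u(\Bx_i)-u(\Bc)|\le3t$, and \eqref{eq:proj} gives $\|\Bx_i-\Bc\|\le3N^3t$.

By \eqref{eq:proj} and the triangle inequality, the minimum defining $\Delta(\Bx)$ is attained at an input whose $u$-value is the nearest to $u(\Bx)$ from the left or from the right. Let $\iota$ be the bounded piecewise linear interpolant of $\iota(u(\Bx_i))=i$. If $|z-\iota(u(\Bx))|\le1/2$ and $z\in[i,i+1)$, then it suffices to minimize over the indices in $\{i-1,\dots,i+2\}\cap[N]$. We apply Lemma~\ref{lem:route}(1) to the map $\iota\circ u$ and the intervals $[i,i+1)$, $0\le i\le N$, with $\theta\in\bR^{4d}$ listing these inputs. This shows that $\Phi\in\NN(\cO(W),\cO(L+\log N))$.

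\smallskip\noindent\textbf{(iii) One network for all nodes.} For each node $\alpha=(j,U)$ choose $\Bc_\alpha\in U$ and one representative of each class of $\cP_{j-1}$ in $U$. Number the nodes, and let $\Bt_\alpha$ be $3A^3$ times the number of $\alpha$ times the first basis vector. For each representative $\Bx$ form the point $(\Bx-\Bc_\alpha)/r_j+\Bt_\alpha$ with the integer label $w^j(\Bx)/r_j$. This point is within $A^3$ of $\Bt_\alpha$ and its label is at most $A^2$. Hence the points of all nodes together satisfy the hypotheses of Lemma~\ref{lem:integer}. Let $H$ be the resulting network.

Let $I_\alpha\subseteq\bR\times\{0\}$ be the convex hull of $\Phi(U)$. Its length is at most $n_\alpha r_{j+2}$, and $\Phi(X\setminus U)$ is at distance at least $r_{j+2}$ from it. With $\dist_\infty$ denoting distance in the maximum norm, define
\[
F_\alpha(\Bx)=\sigma\left(\min\left\{r_jH\Bigl(\frac{\Bx-\Bc_\alpha}{r_j}+\Bt_\alpha\Bigr),\ \frac{r_{j+2}}3-\dist_\infty(\Phi(\Bx),I_\alpha)\right\}\right).
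\]
Then $\Lip(F_\alpha)\lesssim\rho^{-3}$. Suppose that $\|\Bx-\Bx_i\|\le r_{j-1}$. If $\Bx_i\notin U$, the second entry of the minimum is negative. If $\Bx_i\in U$, it exceeds $N^4r_{j+1}$. The first entry then equals $w^j(\Bx_i)$, because $\Bx$ is within $(N^4+1)r_{j-1}\le r_j/N$ of the representative of $\Bx_i$. Therefore
\begin{equation}\label{eq:plateau}
\sum_{\alpha\text{ of level }j}F_\alpha(\Bx)=w^j(\Bx_i)\quad\text{whenever }\|\Bx-\Bx_i\|\le r_{j-1}.
\end{equation}
In particular, $\sum_\alpha F_\alpha$ memorizes $\sum_jw^j$.

\smallskip\noindent\textbf{(iv) Summation over the nodes.} It suffices to treat the sum $F^*$ of the $F_\alpha$ whose levels lie in one residue class modulo $4$. To each such node, of level $j$, assign the dyadic squares of side $r_{j+2}/16$ that contain a point $\Bz$ with $\dist_\infty(\Bz,I_\alpha)\le3r_{j+2}/8$. There are $\cO(n_\alpha)$ of them, and they lie within $7r_{j+2}/16$ of $I_\alpha$. So no square is assigned to two nodes. Let $\cQ$ be the family of all these $\cO(N)$ squares, and let $\eta$ be the least value of $r_{j+2}/24$ over the nodes.

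Let $\|\Bz-\Phi(\Bx)\|_\infty\le\eta$. If $F_\alpha(\Bx)\ne0$, then $\Bz$ lies in a square of $\alpha$. Thus $F^*(\Bx)=0$ if $Q(\Bz)=\bR^2$. Otherwise let $Q(\Bz)$ be assigned to $\alpha$, of level $j$. All other terms of level at most $j$ vanish at $\Bx$. Moreover, $\|\Phi(\Bx)-\Phi(\Bc_\alpha)\|_\infty\le2Nr_{j+2}$, so $\|\Bx-\Bc_\alpha\|\le r_{j+3}$ by \eqref{eq:inverse}. Applying \eqref{eq:plateau} to the higher levels gives
\begin{equation}\label{eq:local}
F^*(\Bx)=F_\alpha(\Bx)+\sum_{l\ge1}w^{j+4l}(\Bc_\alpha).
\end{equation}
So, near every point, $F^*$ is either zero or a single $F_\alpha$ plus a constant. Hence $\Lip(F^*)\lesssim\rho^{-3}$.

Multiplying all biases of $H$ by a variable $r$ gives a network in $(\Bx,r)$ that equals $rH(\Bx/r)$ for $r>0$. Hence the right-hand side of \eqref{eq:local} is a fixed network $\Psi(\Bx,\theta)$ of width $\cO(W\log^4N)$ and depth $\cO(L\log N)$. Here $\theta\in\bR^{d+4}$ lists $r_j$, $\Bc_\alpha-r_j\Bt_\alpha$, the endpoints of $I_\alpha$ and the constant in \eqref{eq:local}, and $\Psi(\Bx,0)=0$. Since $Nd\le W^2L$, Lemma~\ref{lem:route}(1) shows that $F^*$ is a network of the stated size.
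\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\Lambda>0$. We may also assume that $N$ is large: we add points labeled by McShane's extension and multiply $W$ by a constant. Project orthogonally onto the affine span of the inputs. If its dimension exceeds $k'=\lceil7k\log N\rceil$, project further onto a random subspace of dimension $k'$. A given distance is multiplied by less than $\frac12\sqrt{k'/d}$ with probability at most $e^{-0.3k'}$ \cite[Lemma 2.2]{DG}. So some projection multiplies every distance between inputs by at least this factor.

The projected data lie in dimension at most $\min\{N,k'\}$ and have Lipschitz constant at most $2\max\{1,\sqrt{d/k}\}\Lambda$. They satisfy \eqref{eq:standing} with $\lceil8\log N\rceil W$ in place of $W$. Rescale the labels and apply Lemma~\ref{lem:general}. The projections are $1$-Lipschitz and are absorbed into the first affine map.
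\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

We modify McShane's formula so that only boundedly many terms matter at each point. The modification is in the spirit of the weights used for sparse filtrations \cite{Sheehy}, and the cubes play the role of an approximate Voronoi diagram \cite{HarPeled}.

\begin{proof}
Constants in this proof depend on $d$ and $\eps$. We assume $\Lambda>0$ and obtain a ratio that tends to one as $\eps\to0$, which suffices. Fix a polyhedral norm $\nu$ with $\|\cdot\|\le\nu\le(1+\eps)\|\cdot\|$. Write $\nu_i=\nu(\Bx-\Bx_i)$, and let $\delta_0$ be the least $\nu$-distance between inputs.

For $l\in\bZ$ choose maximal $2^l$-separated subsets $X_l$ of the inputs with respect to $\nu$, such that $\Bx_1\in X_{l+1}\subseteq X_l$. For $i\ne1$ let $r_i$ be the largest $2^l$ with $\Bx_i\in X_l$, and put $r_1=2\max_{i\ne1}r_i$. Then
\begin{equation}\label{eq:net}
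\nu(\Bx_i-\Bx_j)\ge\min\{r_i,r_j\},\qquad i\ne j.
\end{equation}
By maximality, each $i\ne1$ has a \emph{parent} $j$ with $r_j\ge2r_i$ and $\nu(\Bx_i-\Bx_j)<2r_i$. In particular, every $r_i$ exceeds $\delta_0/2$. Put $A=9/\eps$ and $\zeta=\eps\delta_0/6$, and define
\[
\phi_i(\Bx)=y_i+(1+\eps)\Lambda\,\sigma(\nu_i-\zeta)+\eps\Lambda\,\sigma(\nu_i-Ar_i),\qquad F=\min_i\phi_i .
\]
Clearly $\Lip(F)\le(1+\eps)(1+2\eps)\Lambda$.

Call $i$ \emph{active} at $\Bx$ if $\phi_i(\Bx)=F(\Bx)$. We claim that an active index satisfies
\begin{equation}\label{eq:active}
\nu_i\le2Ar_i\ \text{ if }i\ne1,\qquad\qquad \eps\nu_i\le4\max\{\nu_l,\zeta\}\ \text{ for all }l\in[N].
\end{equation}
If the first inequality fails, the parent $j$ of $i$ has
\[
\phi_j(\Bx)-\phi_i(\Bx)\le\Lambda\bigl(2r_i+2(1+\eps)r_i+\eps(2r_i-Ar_i)\bigr)<0,
\]
a contradiction. The second inequality follows by inserting $y_l-y_i\le\Lambda(\nu_i+\nu_l)$ into $\phi_i(\Bx)\le\phi_l(\Bx)$. When $\nu_l\le\zeta$, it gives $\nu(\Bx_i-\Bx_l)\le5\zeta/\eps<\delta_0$, so only $l$ is active. Thus
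\begin{equation}\label{eq:flat}
F(\Bx)=y_l\quad\text{whenever }\nu(\Bx-\Bx_l)\le\zeta .
\end{equation}

For each $i\ne1$, take the dyadic cubes of side $r_i$ that meet the ball $\{\nu_i\le3Ar_i\}$. Together they form a family $\cQ$ of $\cO(N)$ cubes. Let $\nu(\Bz-\Bx)\le\min_ir_i$. By \eqref{eq:active}, each index $i\ne1$ that is active at $\Bx$ has a cube containing $\Bz$. So if $Q(\Bz)=\bR^d$, only the index $1$ is active. Otherwise $Q=Q(\Bz)$ comes from some index $l$ and has side $h=r_l$, and $\nu_l\lesssim h$. By \eqref{eq:active}, every active $i$ then satisfies
\[
r_i\ge h\quad\text{and}\quad\dist(\Bx_i,Q)\lesssim h.
\]
By \eqref{eq:net} and a volume comparison, only $\cO(1)$ indices satisfy these two conditions.

Let $\theta_Q$ list their triples $(\Bx_i,y_i,r_i)$, repeating entries to reach a common length, and let $\theta_{\bR^d}$ list only the first triple. The minimum of the listed $\phi_i(\Bx)$ is a network $\Psi(\Bx,\theta)$ of bounded size, and \eqref{eq:route} holds with $\Phi$ the identity. Lemma~\ref{lem:route}(1) proves part (1).

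For part (2), first move every input by at most $\eps\delta/24$ to a point of $2^{-B}\bZ^d$, where $B\lesssim\log(\delta^{-1})+\log C$. This increases $\Lambda$ by a factor of at most $(1-\eps/12)^{-1}$ and leaves $\delta_0\ge\delta/2$. Construct $F$ for the moved inputs. Since $\zeta\ge\eps\delta/12$, it memorizes the original data by \eqref{eq:flat}. We have $\delta/4<r_i\lesssim1$, and $N\le(3/\delta)^d$ by volume. After multiplying $B$ by a constant, Lemma~\ref{lem:route}(2) applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:route}}\label{sec:route}

The splitting in (i) is a variant of the decomposition of dyadic trees in \cite{CDPX}. Taking a median over shifts, as in (iv), is a technique of \cite{LSYZ}; see also \cite{Nagler}.

\begin{proof}
For $Q\in\cQ$ let $Q^+$ be the smallest member of $\cQ\cup\{\bR^r\}$ that strictly contains $Q$. With $c_Q=\theta_Q-\theta_{Q^+}$, telescoping gives
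\begin{equation}\label{eq:telescope}
\theta_{Q(\Bz)}=\theta_{\bR^r}+\sum_{Q\in\cQ}c_Q\mathbf 1_Q(\Bz).
\end{equation}
Let $h$ be the smallest side length in $\cQ$ and $\eta'=\min\{h,\eta\}/(4r+2)$. Call $\Bz$ \emph{regular} if each coordinate is at distance at least $\eta'$ from $h\bZ$. Given a regular $\Bz$ and the corners of a dyadic cube $Q$ of side at least $h$, a fixed network of bounded size computes $\mathbf 1_Q(\Bz)$, using ramps of width $\eta'$. The product of a bit $b$ and a number $t\in[-M,M]$ is $\sigma(t+M(b-1))-\sigma(-t+M(b-1))$. We first compute \eqref{eq:telescope} at regular points.

\smallskip\noindent\textbf{(i) Splitting.} Consider any family of $m$ cubes from $\cQ$ and an integer $S\ge1$. As long as some dyadic cube contains at least $S$ unassigned members, choose such a cube $R$ of least side length and assign these members to it. By minimality, there are at most $2^r(S-1)+1\le2^rS$ of them. At the end each orthant contains fewer than $S$ unassigned members, and we assign all of these to $\bR^r$. The chosen cubes form a family $\cR$ of at most $m/S$ cubes, all of side at least $h$.

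The \emph{cell} of $R\in\cR\cup\{\bR^r\}$ is $R$ with the smaller members of $\cR$ removed. If $Q$ is not assigned to $R$, then $\mathbf 1_Q$ is constant on this cell. Indeed, $Q$ contains $R$, or is disjoint from $R$, or was assigned to a member of $\cR$ strictly inside $R$. So, on each cell, the sum of the $m$ terms $c_Q\mathbf 1_Q$ consists of a constant vector and at most $2^rS$ terms. We describe each term by a \emph{record} containing $c_Q$ and the corners of $Q$. We pad each list to length $2^rS$ using records with coefficient zero.

\smallskip\noindent\textbf{(ii) Real parameters.} Assume the hypothesis of (1) and let $S=\lfloor W/p\rfloor$. Divide $\cQ$ into at most $2L$ subfamilies of at most $WS$ cubes, and apply (i) to each. For one subfamily, compute the at most $W$ indicators $\mathbf 1_R(\Bz)$, $R\in\cR$. As in \eqref{eq:telescope}, every quantity that depends only on the cell of $\Bz$ is an affine function of these indicators. This gives the constant vector and the records of that cell, which amount to $\cO(Sp)=\cO(W)$ numbers. We evaluate the corresponding terms in parallel. One subfamily thus takes width $\cO(W)$ and depth $\cO(1)$. We treat the subfamilies in turn and keep a running sum.

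\smallskip\noindent\textbf{(iii) Parameters with $B$ bits.} Assume the hypotheses of (2). If $n\le W^2L$, use (ii) with $pL$ in place of $L$. Otherwise $\log_2W\le B<L\log_2W$. Apply (i) to $\cQ$ with $S=\lfloor L\log_2W/B\rfloor\ge1$, so that $|\cR|\le2W^2L$. After a fixed shift and scaling, the records of a cell form a list of $\cO(S)$ nonnegative integers with $\cO(B)$ bits each. Concatenate them into one binary fraction. By (ii), applied to $\cR$, a network of width $\cO(W)$ and depth $\cO(L)$ returns this fraction and the constant vector. We read and evaluate the records one after another by Lemma~\ref{lem:known}(2), in total depth $\cO(SB/\log W)=\cO(L)$.

\smallskip\noindent\textbf{(iv) Exactness.} Consider the points $\Bz_t=\Phi(\Bx)+2t\eta'(1,\dots,1)$ for $t=0,\dots,2r$. Each coordinate violates regularity for at most one $t$, so at least $r+1$ of these points are regular. Run the network from (ii) or (iii) on each $\Bz_t$, and pass its output to $\Psi(\Bx,\cdot)$. By \eqref{eq:route}, a majority of the $2r+1$ results equal $F(\Bx)$. Their median is therefore $F(\Bx)$.
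\end{proof}

\subsection{Proof of Lemma~\ref{lem:features}}\label{sec:features}

The construction is a continuous analogue of locality-sensitive hashing \cite{DIIM} combined with Bloom filters \cite{KM}. Testing whole groups in this way has been used for near neighbor search \cite{ECS}. The additional difficulty here is to bound the gradient at every point and in every direction.

\begin{proof}
Set
\[
\beta=\frac{200}\rho,\qquad \lambda=\log_2\beta,\qquad J=4+\Bigl\lceil\frac{8\lceil\log_2s\rceil}\beta\Bigr\rceil,\qquad \mu=2^{-J},
\]
\[
m=\lceil\log_2s\rceil+9J,\qquad T=\lceil4d\mu^{-14}\log N\rceil .
\]
Then $J\ge2+2m/\beta$ and $\mu^{-1}\le32(2s)^{8/\beta}$. Consequently,
\begin{equation}\label{eq:param}
e^{m/\beta}\le\frac1{4\mu},\qquad s2^{-m}\le\mu^9,\qquad T2^m\lesssim ds\mu^{-23}\log N\lesssim ds^{1+\rho}\log N .
\end{equation}

\smallskip\noindent\textbf{(i) The features.} For $b\in\{0,1\}$ let $I_b=[b+1/\beta,\,b+1-1/\beta]+2\bZ$ and
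\[
\psi_b(\xi)=\lambda\min\{1,\beta\dist(\xi,I_b)\}.
\]
Outside $(b,b+1)+2\bZ$ we have $2^{-\psi_b}=1/\beta$. Hence $2^{-\psi_0}+2^{-\psi_1}\le1+1/\beta$ everywhere. Let $E$ be the piecewise linear interpolant of $2^{-\xi}$ at the nonnegative integers. It satisfies $E(\xi)\le2\cdot2^{-\xi}$ and $|E'|\le E$.

For $t\in[T]$ and $j\in[m]$, take independent standard Gaussian vectors $\Bg_{tj}\in\bR^d$ and uniform shifts $b_{tj}\in[0,2)$. Put $\xi_{tj}(\Bx)=\sqrt\beta\langle\Bg_{tj},\Bx\rangle+b_{tj}$. The features are
\[
\varphi_{t,a}(\Bx)=E\Bigl(\sum_{j=1}^m\psi_{a_j}(\xi_{tj}(\Bx))\Bigr),\qquad t\in[T],\ a\in\{0,1\}^m.
\]
The \emph{$t$-th code} of $\Bz$ is the string $(\lfloor\xi_{tj}(\Bz)\rfloor\bmod2)_{j\in[m]}$. Let $V_{t,g}$ be the sum of the $\varphi_{t,a}$ over the distinct $t$-th codes $a$ of the points of $Z_g$. The average $V_g=T^{-1}\sum_tV_{t,g}$ is a linear functional $\ell_g$ of the features. Summing over all codes and using \eqref{eq:param}, we find that
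\begin{equation}\label{eq:bounded}
0\le V_{t,g}\le2(1+1/\beta)^m\le1/\mu\quad\text{on }\bR^d.
\end{equation}

\smallskip\noindent\textbf{(ii) Values at the samples.} Let $\Bz\in Z_g$. If $\xi_{tj}(\Bz)\in I_0\cup I_1$ for all $j$, then $V_{t,g}(\Bz)\ge1$. Thus
\[
\mathbb EV_{t,g}(\Bz)\ge(1-2/\beta)^m\ge e^{-4m/\beta}\ge(4\mu)^4.
\]
Now let $\dist(\Bz,Z_g)\ge1$ and $\Bz'\in Z_g$. The residue of $\xi_{tj}(\Bz')$ modulo $2$ is independent of $\xi_{tj}(\Bz)-\xi_{tj}(\Bz')$, which is a centered Gaussian of variance at least $\beta$. By its Fourier series, the density of this Gaussian modulo $2$ is at most
\[
\frac12+\sum_{l\ge1}e^{-\pi^2l^2\beta/2}\le\frac12\Bigl(1+\frac1\beta\Bigr).
\]
If $a$ is the $t$-th code of $\Bz'$, it follows that $\mathbb E\,2^{-\psi_{a_j}(\xi_{tj}(\Bz))}\le\frac12(1+3/\beta)$. Multiplying over $j$ and summing over $\Bz'$ gives
\[
\mathbb EV_{t,g}(\Bz)\le2s2^{-m}e^{3m/\beta}\le\mu^6 .
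\]
By \eqref{eq:bounded} and Hoeffding's inequality, $V_g(\Bz)$ differs from its mean by more than $\mu^6$ with probability at most $2e^{-2T\mu^{14}}\le2N^{-8}$. So, with probability at least $3/4$, for all $g\in[G]$ and $\Bz\in Z$,
\begin{equation}\label{eq:gap}
V_g(\Bz)\ge\mu^4\ \text{ if }\Bz\in Z_g,\qquad V_g(\Bz)\le\mu^5\ \text{ if }\dist(\Bz,Z_g)\ge1 .
\end{equation}

Let $\Theta$ equal $1$ on $(-\infty,\mu^5]$ and $0$ on $[\mu^4,\infty)$. In between, let it interpolate $J^{-1}\log_2(\mu^4/v)$ linearly at the powers of two. It has $J+1$ breakpoints and $|\Theta'(v)|\le2/(Jv)$ for $v>0$. By \eqref{eq:gap}, the function $f_g=\Theta\circ V_g$ satisfies (1) and (2).

\smallskip\noindent\textbf{(iii) The Lipschitz constant.} For a unit vector $\Bv$ put
\[
S_t(\Bv)=\frac1m\sum_{j=1}^m|\langle\Bg_{tj},\Bv\rangle|,\qquad Y(\Bv)=\frac1T\sum_{t=1}^T\sigma(S_t(\Bv)-2).
\]
We claim that $\sup_{\Bv}Y(\Bv)\le5\mu^6$ with probability at least $3/4$. We use Gaussian concentration: an $a$-Lipschitz function of independent standard Gaussians exceeds its mean by $v$ with probability at most $e^{-v^2/(2a^2)}$.

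As functions of the variables $\langle\Bg_{tj},\Bv\rangle$, the quantities $S_t(\Bv)$ and $Y(\Bv)$ have Lipschitz constants at most $m^{-1/2}$ and $(mT)^{-1/2}$. Since $\mathbb ES_t(\Bv)\le1$ and $m\ge9J$,
\[
\mathbb EY(\Bv)\le\int_1^\infty e^{-mv^2/2}\,dv\le e^{-m/2}\le\mu^6,\qquad
\mathbb P\bigl(Y(\Bv)>2\mu^6\bigr)\le e^{-mT\mu^{12}/2}\le e^{-2dm}.
\]
The unit sphere has a $\mu^6$-net of at most $(3\mu^{-6})^d\le e^{dm}$ points. So $Y\le2\mu^6$ on this net, except with probability $e^{-dm}$. The matrix with rows $\Bg_{tj}$ has expected operator norm at most $\sqrt{mT}+\sqrt d\le2\sqrt{mT}$. Except with probability $e^{-mT/2}$, its norm is at most $3\sqrt{mT}$, and then $Y$ is $3$-Lipschitz in $\Bv$. This proves the claim.

Fix an outcome for which these bounds and \eqref{eq:gap} hold. On a line with direction $\Bv$, all our functions are piecewise linear. At almost every point of the line we have $|\partial_{\Bv}\varphi_{t,a}|\le\lambda\beta^{3/2}mS_t(\Bv)\varphi_{t,a}$. By \eqref{eq:bounded},
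\[
|\partial_{\Bv}V_g|\le\frac{\lambda\beta^{3/2}m}T\sum_tS_t(\Bv)V_{t,g}
\le\lambda\beta^{3/2}m\Bigl(2V_g+\frac{Y(\Bv)}\mu\Bigr)
\le\lambda\beta^{3/2}m\,(2V_g+5\mu^5).
\]
Since $\Theta$ is constant below $\mu^5$, and $m/J\le\beta/2$, we conclude that
\[
|\partial_{\Bv}f_g|\le14\lambda\beta^{3/2}m/J\le7\lambda\beta^{5/2}\le7\beta^3 .
\]

\smallskip\noindent\textbf{(iv) The size.} On $Z$, all $|\xi_{tj}|$ are bounded by some $R=N^{\cO(1)}$. Clipping each $\xi_{tj}$ to $[-R,R]$ preserves the values on $Z$, the bound \eqref{eq:bounded} and the derivative estimates. Each $\psi_b(\xi)$ is a piecewise linear function of $\dist(\xi-\frac12,2\bZ)$ with two breakpoints, so Lemma~\ref{lem:known}(3) computes it with bounded width and depth $\cO(\log N)$. Finally, $E$ is needed only on $[0,\lambda m]$, where it has $\cO(\log^2N)$ pieces. The total width is $\cO(T2^m\log^2N)$, and \eqref{eq:param} completes the proof.
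\end{proof}

\section{Optimality}\label{sec:opt}

Suppose that $\NN(W,L)$ memorizes every dataset of $N$ points in $\bR^d$ with ratio $\kappa$. We first record two known restrictions. Memorizing arbitrary real labels on a line already requires
\begin{equation}\label{eq:real}
W^2L\gtrsim N,
\end{equation}
by a dimension count \cite[Section 3]{YY}. Moreover, if $d<N$, then
\begin{equation}\label{eq:width}
W\ge d/\kappa^2 .
\end{equation}
This follows from the rank argument of \cite{KMY}. Give the origin the label $1$ and each basis vector $\boldsymbol e_i$ the label $2$. If $\Pi$ is the orthogonal projection onto the row space of the first layer, then $F=F\circ\Pi$, so $1\le\kappa\|\Pi\boldsymbol e_i\|$. Summing the squares gives $d\le\kappa^2W$.

Next, Theorem~\ref{thm:fixed}(2) fails for $\eps=0$, even when $d=1$ and $C=2$. Let $\delta=1/(3N)$, and choose $t_i\in[0,1]$ for $i\le N/2$. Give the points $(3i-t_i)\delta$ and $(3i+1-t_i)\delta$ the labels $1$ and $2$. An interpolant with ratio one must be linear between them, so $F(3i\delta)=1+t_i$. The class then fits arbitrary real labels in $[1,2]$ at fixed points, and \eqref{eq:real} follows.

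The remaining task is to explain the product $Nd$. Counting the label patterns on $N$ fixed inputs does not reveal the dimension. As in \cite{Sontag,Siegel,YY}, we use close pairs with different labels, but we count the gradients that these pairs force. We need Warren's bound in the following form \cite[Lemma 17]{BHLM}.

\begin{lemma}\label{lem:warren}
Let $p_1,\dots,p_M$ be polynomials of degree at most $D$ in $P\le M$ real variables. As $\theta$ ranges over $\bR^P$, the vector $(\mathbf 1\{p_j(\theta)\ge0\})_{j\in[M]}$ takes at most $2(2eMD/P)^P$ values.
\end{lemma}

When $M<P$, we apply the lemma after repeating some of the polynomials.

\begin{theorem}\label{thm:lower}
Let $N\ge2$ and $d,W,L\in\bN$. Let $P\lesssim Wd+W^2L$ be the number of parameters of the fully connected architecture with $d$ inputs, width $W$ and depth $L$. There is a dataset of $N$ distinct points in the unit ball, with labels in $\{1,2\}$ and $\Lambda>0$, such that every $F\in\NN(W,L)$ that memorizes it satisfies
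\[
\Lip(F)\gtrsim\Lambda\sqrt{\frac{Nd}{PL\log(Nd)}}.
\]
\end{theorem}

\begin{proof}
Put $\kappa=c\sqrt{Nd/(PL\log(Nd))}$ for a small absolute constant $c>0$. Since $\Lip(F)\ge\Lambda$ always holds, we may assume $\kappa\ge1$. Then $P$ and $\kappa$ are at most $Nd$. Let $m=\lfloor N/2\rfloor$, and write $F_\theta$ for the network with parameters $\theta\in\bR^P$.

Let $\pi(\theta,\Bx)\in\{0,1\}^{WL}$ record which neurons have nonnegative input at $\Bx$. For $\Bp=(\Bp_1,\dots,\Bp_m)\in(\bR^d)^m$, consider the set of joint activation patterns
\[
\mathcal T(\Bp)=\bigl\{(\pi(\theta,\Bp_1),\dots,\pi(\theta,\Bp_m)):\theta\in\bR^P\bigr\}.
\]
We count them layer by layer, as in \cite{BHLM}. Once the states in the earlier layers are fixed, the $mW$ inputs to the next layer are polynomials in $\theta$ of degree at most $L$. Using Lemma~\ref{lem:warren} $L$ times gives
\begin{equation}\label{eq:patterns}
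\log|\mathcal T(\Bp)|\lesssim PL\log(Nd).
\end{equation}

\smallskip\noindent\textbf{(i) Generic centers.} For each of the finitely many $\tau\in\{0,1\}^{mWL}$, the set $\{\Bp:\tau\in\mathcal T(\Bp)\}$ is a projection of a semialgebraic set. By the Tarski--Seidenberg theorem it is semialgebraic, so its boundary is nowhere dense. Hence $\mathcal T$ is locally constant on a dense open set. We can therefore choose points $\Bz_1,\dots,\Bz_m$ and $\delta>0$ such that the balls $B(\Bz_i,2\delta)$ are disjoint, lie in $B(0,1/2)$, and satisfy
\begin{equation}\label{eq:constant}
\mathcal T(\Bp)=\mathcal T(\Bz_1,\dots,\Bz_m)\quad\text{whenever }\|\Bp_i-\Bz_i\|<2\delta\text{ for all }i.
\end{equation}

Let $\Bv_1,\dots,\Bv_m$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Give $\Bz_i$ the label $1$ and $\Bz_i+\delta\Bv_i$ the label $2$. If $N$ is odd, add a point of the unit sphere with label $1$. This dataset has $\Lambda=1/\delta$. We show that, with positive probability, no $F_\theta$ memorizes it with ratio $\kappa$.

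\smallskip\noindent\textbf{(ii) Forced gradients.} Suppose that $F_\theta$ does. The sets on which $\pi(\theta,\cdot)$ is constant are polyhedral, so $\pi(\theta,\cdot)$ is locally constant outside finitely many hyperplanes. Translate the segment from $\Bz_i$ to $\Bz_i+\delta\Bv_i$ slightly, so that it meets these hyperplanes in finitely many points and $F_\theta$ still increases by at least $1/2$ along it. It then contains a point $\Bp_i\in B(\Bz_i,2\delta)$, outside the hyperplanes, at which $\Bg_i=\delta\nabla F_\theta(\Bp_i)$ satisfies
\[
\langle\Bg_i,\Bv_i\rangle\ge1/2,\qquad\|\Bg_i\|\le\kappa .
\]
Round each coordinate of $\Bg_i$ down to a multiple of $1/(4\sqrt d)$. The resulting vectors $\widehat\Bg_i$ satisfy
\begin{equation}\label{eq:rounded}
\sum_{i=1}^m\langle\widehat\Bg_i,\Bv_i\rangle\ge\frac m4,\qquad\|\widehat\Bg_i\|\le2\kappa .
\end{equation}

\smallskip\noindent\textbf{(iii) Counting the gradients.} By \eqref{eq:constant}, the joint pattern $\tau$ of $\theta$ at $\Bp_1,\dots,\Bp_m$ belongs to $\mathcal T(\Bz_1,\dots,\Bz_m)$. This set does not depend on the $\Bv_i$. For fixed $\tau$, every coordinate of every $\Bg_i$ is a fixed polynomial in $\theta$ of degree at most $L+1$. Its rounding is determined by comparisons with $\cO(\kappa\sqrt d)$ fixed thresholds. By Lemma~\ref{lem:warren} and \eqref{eq:patterns}, the tuple $(\widehat\Bg_1,\dots,\widehat\Bg_m)$ therefore lies in a deterministic set of size $\exp(\cO(PL\log(Nd)))$.

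For a fixed tuple with all $\|\widehat\Bg_i\|\le2\kappa$, Hoeffding's inequality bounds the probability of \eqref{eq:rounded} by $\exp(-md/(128\kappa^2))$. So the probability that some $F_\theta$ has ratio $\kappa$ is at most
\[
\exp\Bigl(\cO(PL\log(Nd))-\frac{md}{128\kappa^2}\Bigr),
\]
which is less than one when $c$ is small.
\end{proof}

If $d\le WL$, then $P\lesssim W^2L$. For $d<N$, Theorem~\ref{thm:lower} and \eqref{eq:width} then give \eqref{eq:lower}. We can now determine the optimal size in the measure $W^2L^2$ used in \cite{YY}.

\begin{corollary}\label{cor:size}
Let $d\le\sqrt N$ and $\kappa\gtrsim\log^3N$. The least value of $W^2L^2$ for which $\NN(W,L)$ memorizes every dataset of $N$ points in $\bR^d$ with ratio $\kappa$ is
\[
\widetilde\Theta\bigl(N+Nd/\kappa^2\bigr).
\]
If $\kappa$ is also bounded by a fixed power of $\log N$, the same holds for all $d<N$.
\end{corollary}

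\begin{proof}
The upper bound is Case 1 of Section~\ref{sec:main} with $L=1$. By \eqref{eq:real}, we have $WL\gtrsim\sqrt N\ge d$. Hence $P\lesssim W^2L$, and Theorem~\ref{thm:lower} gives $W^2L^2\log N\gtrsim Nd/\kappa^2$. For the last statement, use instead $P\lesssim\kappa^2W^2L$, which follows from \eqref{eq:width}.
\end{proof}

Table~\ref{tab} collects the results. The lower bound in its second row is \cite[Theorem 3.2]{YY}, which applies when $\delta\le1/N$ and does not use any Lipschitz constraint.

\begin{table}[htbp]
\centering\footnotesize
\caption{Size needed to memorize every admissible dataset with ratio $\kappa$. In the first two rows, $d$ and $\kappa>1$ are fixed.}\label{tab}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Regime & Upper bound & Lower bound & Optimality\\
\midrule
Arbitrary data & $W^2L\lesssim N$ & $W^2L\gtrsim N$ & Optimal\\[4pt]
$\log\delta^{-1}\asymp\log C\asymp\log N$ & $W^2L^2\log W\lesssim N\log N$ & $W^2L^2\gtrsim N$ & If $\log W\asymp\log N$\\
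\midrule
$d\le\sqrt N$, $\kappa\gtrsim\log^3N$ & $W^2L^2=\tO(N+\frac{Nd}{\kappa^2})$ & $W^2L^2\gtrsim N+\frac{Nd}{\kappa^2\log N}$ & Up to logarithms\\[4pt]
$d<N$, $\kappa\asymp\log^3N$ & $W^2L^2=\tO(Nd)$ & $W^2L^2=\widetilde\Omega(Nd)$ & Up to logarithms\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

In fixed dimension, memorizing arbitrary data with a nearly optimal Lipschitz constant requires the same order of width and depth as memorizing it at all. In dimension $d\le\sqrt N$, a ratio $\kappa\gtrsim\log^3N$ multiplies the optimal value of $W^2L^2$ by $1+d/\kappa^2$, up to logarithmic factors. Neither large weights nor large depth can remove this factor.

Several questions remain open. First, for a prescribed deep architecture in high dimension, \eqref{eq:upper} and \eqref{eq:lower} can differ by $\sqrt L$ in addition to logarithms. Second, we do not know whether $\tO(\sqrt{Nd})$ neurons can achieve a constant ratio in every dimension; Theorem~\ref{thm:main} does so with an extra factor $N^{\rho/2}$. Third, the hard dataset in Theorem~\ref{thm:lower} depends on the architecture and contains very close pairs, so the argument does not cover independent isoperimetric samples. Finally, our networks are stable with respect to their inputs, but we have not studied their sensitivity to rounding of the weights.

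\end{document}
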